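\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Safe}{Safe}
\DeclareMathOperator{\Err}{Error}
\DeclareMathOperator{\Unf}{Unfair}
\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Which Audits Can Be Learned From?\\ A Sharp Threshold for Online Individual Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
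We study online learning with individual fairness when predictions are judged by a panel of auditors. Existing algorithms require the panel to hold a separate monotone vote on each pair of individuals \citep{Bechavod24}. We allow arbitrary rules for turning objections into a verdict, and determine which of them are compatible with oracle-efficient learning. Among rules that respect unanimity, pairwise monotone rules turn out to be the \emph{only} ones that can be learned from efficiently at every tolerance $\alpha>0$. More generally, every monotone scheme has a \emph{critical tolerance} $\alpha^*$, given by a finite-dimensional geometric condition. Above $\alpha^*$, an oracle-efficient algorithm has regret $\cO(\sqrt T)$ and is found unfair in $\cO(\log T)$ rounds. Below $\alpha^*$, every learner needs exponentially many rounds or ERM calls. The lower bound is unconditional, and holds for randomized improper learners that are given a small separating set. It is a computational barrier: with unrestricted computation, every monotone rule is learnable at every tolerance. We also evaluate the threshold. If $c$ complaining auditors suffice to reject the learner, and a benchmark policy may have $b<c$ dissenters, then $\alpha^*$ tends to $b/c$ in large batches. A similar formula for rules that count mistreated pairs shows that the multiplicative relaxation of \citet{RY18} is essentially optimal in this model.
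\end{abstract}

\section{Introduction}

Individual fairness \citep{Dwork12} asks that people who are alike for the purposes of a task receive close predictions. Someone has to say who is alike, and few people can write down a metric. \citet{Gillen18} therefore proposed to learn from complaints: an auditor inspects the predictions on each batch of individuals, and points to pairs that were treated too differently. \citet{BJW20} removed the parametric assumptions from this model, and showed that one complaint per round is enough. Since reasonable people disagree about fairness, \citet{BR23} replaced the auditor by a voting panel. \citet{Bechavod24} allowed the panel to use any monotone voting rule, and gave an oracle-efficient algorithm with regret $\cO(\sqrt T)$ and $\cO(T^{3/4})$ fairness violations.

In all of these works, the panel votes separately on each pair, and one lost vote makes the round unfair. This has two costs. As \citet{Bechavod24} observes, auditors who lack a veto must disclose all of their objections, since otherwise a pair on which they agree may go unnoticed. The restriction also excludes natural standards. An institution may want to act when a quorum of auditors complain, whichever pairs they complain about; each auditor then needs to file only one complaint. Or it may tolerate a small fraction of mistreated pairs, as \citet{RY18} do. Voting on each issue and voting on the outcome are well known to give different results \citep{KS93,LP02}.

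Is the pairwise monotone form a convenience of the analysis, or is it necessary? In this work we show that efficient learning forces it. We also determine exactly how much tolerance must be granted to the learner before any other monotone scheme can be used.

\subsection{Overview of Results}

An auditor objects to a pair when the difference between its predictions exceeds her distance by more than a tolerance $\alpha$. A \emph{rule} maps the set of all objections to a verdict. A \emph{scheme} consists of a rule that judges the learner, and a possibly different rule that defines the fair benchmark policies. To each monotone scheme we attach a number $\alpha^*$, whose definition involves neither the hypothesis class nor the horizon (Section~\ref{sec:schemes}).

Our main theorem states that $\alpha^*$ is a sharp computational threshold (Theorem~\ref{thm:threshold}). Above it, we reduce the problem to online linear optimization, by rounding the linear learner's predictions and converting each rejection into a linear penalty (Section~\ref{sec:upper}). Below it, we construct a class containing a fair and accurate policy that an ERM oracle cannot find (Section~\ref{sec:lower}). The fairness of this policy comes from correlations between its predictions, and we show that linear optimization is nearly blind to such correlations. A learner with unrestricted computation faces no such barrier (Theorem~\ref{thm:statistical}).

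The lower bound also applies to non-monotone rules. We use it to derive both axioms of \citet{Bechavod24}, independence across pairs and monotonicity, from unanimity and efficiency (Theorem~\ref{thm:characterization}). We then evaluate $\alpha^*$ for the two standards above (Section~\ref{sec:rules}). For $m$ auditors, batches of $k$ individuals, and $b<c$, the results are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
The learner is rejected when & A benchmark policy may have & $\alpha^*$\\ \hline
some pair loses a monotone vote & no such pair & $0$\\
$c$ auditors complain & $b$ complaining auditors & $b/c-\cO(m/k)$\\
$c$ pairs are objected to ($m=1$) & $b$ such pairs & $b/c-\cO(1/\sqrt c+\sqrt c/k)$\\ \hline
\end{tabular}
\end{center}

For example, take three auditors who decide by majority. If they vote on each pair, efficient learning is possible at every tolerance. If they vote on the batch, it requires a tolerance of nearly $1/2$ when batches are large. The boundary of efficient learning is the same under one-sided label feedback (Section~\ref{sec:partial}).

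\subsection{Related Work}

The closest work is \citet{Bechavod24}. We adopt its auditors, its oracle and separating set assumptions, and its use of resampling to audit an implicit policy. The schemes studied there and by \citet{Gillen18,BJW20,BR23} accept convex sets of predictions, whereas ours generally do not. In a batch setting with a known metric, \citet{RY18} learn linear predictors that are $\alpha$-unfair on a fraction $\varrho$ of pairs, while competing with predictors that are unfair on a fraction of about $\alpha\varrho$. Their averaging argument underlies our upper bounds for counting rules. They, and \citet{KRR18}, also prove cryptographic hardness results for other fair learning tasks.

\citet{HK16} showed that an optimization oracle does not in general make online learning efficient; see \citet{AHR26,Wu26} for recent bounds on the number of oracle calls. These results concern unconstrained learning. Our hard classes have small separating sets, so without the fairness requirement they are efficiently learnable \citep{SKS16}, and the hardness is due to the auditing rule. Hiding a planted solution by matching moments is a familiar idea from random constraint satisfaction \citep{FPV15}. Our definition of $\alpha^*$ is inspired by oblivious rounding \citep{FFT16}, and the threshold resembles theorems in which a convex relaxation is optimal under the Unique Games hypothesis \citep{Raghavendra08,KMTV11}.

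Our algorithm uses Follow-the-Perturbed-Leader (FTPL) on a separating set \citep{KV05,SKS16}, with the stability argument of \citet{NRW19}. Its exponentially growing penalty is adapted from work on adversarial constraints \citep{SV24,SV25}. For pairwise rules this improves on the $\cO(T^{3/4})$ violation bound above, but our subject is the set of schemes for which efficient learning is possible at all.

\section{Individual Fairness and General Auditing Schemes}\label{sec:schemes}

Let $\cH$ be a finite class of functions $\cX\to\{0,1\}$ that contains a constant function. A policy $\pi\in\Delta\cH$ predicts $\pi(x)=\E_{h\sim\pi}h(x)$. On a batch $\bar x\in\cX^k$, where $k\ge2$, it gives a vector $\pi(\bar x)$ in the cube $[0,1]^k$. We write $\one_l$ for the $l$th unit vector and $\one$ for the all-ones vector.

\begin{definition}[Panel and objections]
An \emph{objection} is a triple $o=(j,l,r)$, consisting of an auditor $j\in[m]$ and an \emph{arc} $(l,r)$ of distinct elements of $[k]$. Its \emph{reverse} is $(j,r,l)$, and $\gap_o(p):=p_l-p_r$. A \emph{panel} $d$ assigns a distance $d_o\in[0,1]$ to each objection, with the same value on $o$ and its reverse. The objections raised against $p\in[0,1]^k$ at tolerance $\alpha\ge0$ are
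\[
A_\alpha(p,d):=\{o:\gap_o(p)>d_o+\alpha\}.
\]
A \emph{profile} is a set of objections whose arcs contain no directed cycle. Every $A_\alpha(p,d)$ is a profile.
\end{definition}

As in \citet{Bechavod24}, distances need not obey the triangle inequality. When we specify a panel on some objections, their reverses get the same values and all other distances are $1$. Let $d\oplus\eta$ be the panel with entries $\min\{1,d_o+\eta\}$. Since gaps never exceed $1$,
\begin{equation}\label{eq:shift}
A_\alpha(p,d\oplus\eta)=A_{\alpha+\eta}(p,d),\qquad\text{and}\qquad
\|p-q\|_\infty\le\eta/2\ \implies\ A_\eta(p,d)\subseteq A_0(q,d).
\end{equation}

\begin{definition}[Rule]
A \emph{rule} is a map $F$ from profiles to $\{0,1\}$ with $F(\emptyset)=0$, where $1$ means rejection. Its set of accepted predictions is $K_F(d,\alpha):=\{p\in[0,1]^k:F(A_\alpha(p,d))=0\}$. The rule is
\begin{itemize}
\item \emph{unanimous}, if it rejects whenever all $m$ auditors object to the same arc;
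\item \emph{monotone}, if $A\subseteq B$ implies $F(A)\le F(B)$;
\item \emph{pairwise monotone}, if $F(A)=\max_{l\neq r}f_{lr}(\{j:(j,l,r)\in A\})$ for monotone $f_{lr}:2^{[m]}\to\{0,1\}$.
\end{itemize}
\end{definition}

The schemes of \citet{Bechavod24} correspond to pairwise monotone rules in which all $f_{lr}$ coincide, that is, those that ignore the order of the batch. A monotone rule is pairwise monotone exactly when each of its minimal rejected profiles involves a single arc.

\begin{definition}[Auditing scheme]
A \emph{scheme} is a pair of rules $(F,G)$. Benchmark policies are judged by $F$, and the learner by $G$. The scheme is monotone if both rules are.
\end{definition}

The basic case is $F=G$. Taking $F$ stricter than $G$ lets us ask how far the benchmark must be weakened to make learning efficient.

\subsection{The Critical Tolerance}

For a monotone rule, $K_F(d,\alpha)$ grows with $d$ and $\alpha$. It is a finite union of polytopes, namely the sets $\{p\in[0,1]^k:\gap_o(p)\le d_o+\alpha\ \ \forall o\notin B\}$ over accepted profiles $B$. In particular it is compact.

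Linear penalties can steer a learner only towards the convex hull $C(d):=\conv K_F(d,0)$. Suppose the learner has reached a point $z$ of this hull, without knowing $d$. It would like to replace $z$ by a random prediction that has the same mean, and hence the same expected error, and that is sure to be accepted.

\begin{definition}[Critical tolerance]\label{def:critical}
For a monotone scheme $(F,G)$, let
\[
\Safe_\alpha(z):=\bigcap_{d\,:\,z\in C(d)}K_G(d,\alpha),\qquad
\alpha^*:=\inf\big\{\alpha\ge0:\ z\in\conv\Safe_\alpha(z)\ \text{ for all }z\in[0,1]^k\big\}.
\]
\end{definition}

The condition in the infimum is preserved when $\alpha$ increases, and holds at $\alpha=1$. By Carath\'eodory's theorem it is a first-order statement over the reals. Hence $\alpha^*$ is an algebraic number, computable from the truth tables of $F$ and $G$.

\section{Online Learning with Individual Fairness}\label{sec:setting}

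\subsection{Online Learning Setting}

Algorithm~\ref{alg:setting} describes the interaction between a learner $\mathbf L$ and an adaptive adversary $\mathbf A$. As in the algorithms of \citet{Bechavod24}, the adversary moves before the learner makes the random draws of the round.

\begin{algorithm}[H]
\caption{Online Learning under a Scheme $(F,G)$ at Tolerance $\alpha\in(0,1]$}\label{alg:setting}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE $\mathbf A$ picks a batch $\bar x^t$, labels $\bar y^t\in\{0,1\}^k$ and a panel $d^t$, and reveals $\bar x^t$;
\STATE $\mathbf L$ picks $p^t\in[0,1]^k$, possibly at random;
\STATE $\mathbf L$ incurs $\Err^t(p^t):=\frac1k\|p^t-\bar y^t\|_1$ and $\Unf^t:=G(A_\alpha(p^t,d^t))$;
\STATE $\mathbf L$ sees $\bar y^t$ and, if $\Unf^t=1$, an arbitrary \emph{report} $\rho^t\subseteq A_\alpha(p^t,d^t)$ with $G(\rho^t)=1$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

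The function $\Err^t$ is affine on the cube. For any function $\ell^t$ of the predictions in round $t$, we abbreviate $\ell^t(\pi(\bar x^t))$ to $\ell^t(\pi)$.

\begin{definition}[Regret]
A policy $\pi\in\Delta\cH$ is \emph{fair} if $\pi(\bar x^t)\in K_F(d^t,0)$ for all $t$. A constant classifier is always fair. We set
\[
\Reg_T:=\sum_{t=1}^T\Err^t(p^t)-\inf_{\pi\text{ fair}}\sum_{t=1}^T\Err^t(\pi),\qquad \Unf_T:=\sum_{t=1}^T\Unf^t.
\]
\end{definition}

The learner knows the scheme, $\alpha$ and $T$. It is given a \emph{separating set} $Q\subseteq\cX$ of size $s\ge1$, meaning that any two members of $\cH$ differ somewhere on $Q$. Thus $|\cH|\le2^s$. It accesses $\cH$ through a weighted \emph{ERM oracle}. Given a finitely supported $w:\cX\to\mathbb R$, the oracle returns an $h\in\cH$ minimizing $\langle w,h\rangle=\sum_xw(x)h(x)$, breaking ties by a fixed order on $\cH$.

\begin{definition}[Tractability]\label{def:tractable}
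A scheme is \emph{tractable at $\alpha$} if some learner obtains, for every class, adversary and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg_T=\cO\big(s\sqrt T+\sqrt{T\log(2/\delta)}\big)\qquad\text{and}\qquad\Unf_T=\cO(s^2\log(2T)),
\]
using $\cO(\log(2T/\delta))$ oracle calls and polynomial additional time per round. The constants may depend on the scheme and on $\alpha$.

It is \emph{intractable at $\alpha$} if there is $\kappa>0$ such that the following holds for all large $s$. For every $T\le2^{\kappa s}$ and every learner making at most $2^{\kappa s}$ oracle calls, there are a class with a given separating set of size $s$, and an input sequence fixed in advance, on which $\max\{\E\Reg_T,\E\Unf_T\}\ge\kappa T$.
\end{definition}

\subsection{Main Theorems}

The two cases of Definition~\ref{def:tractable} are far apart. For a monotone scheme, nothing lies between them, except possibly at one tolerance.

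\begin{theorem}[Sharp threshold]\label{thm:threshold}
Every monotone scheme is tractable at all $\alpha>\alpha^*$ and intractable at all $\alpha<\alpha^*$.
\end{theorem}

The next theorem does not assume monotonicity.

\begin{theorem}[Characterization]\label{thm:characterization}
Let $F$ be a unanimous rule. If $F$ is pairwise monotone, then $(F,F)$ is tractable at every $\alpha>0$. Otherwise, $(F,F)$ is intractable at every $\alpha\le1/(100k)$.
\end{theorem}

For monotone rules, the hardness disappears when the learner may enumerate $\cH$. The following theorem is proved in Appendix~\ref{app:statistical}.

\begin{theorem}[Unrestricted computation]\label{thm:statistical}
For every monotone rule $F$, $\alpha\in(0,1]$ and $T\ge2$, a learner that knows $\cH$ obtains under $(F,F)$, with probability at least $1-\delta$:
\begin{enumerate}
\item \textbf{Accuracy}: $\Reg_T=\cO\big(\alpha^{-1}\sqrt{T\log|\cH|\log(kT)}+\sqrt{T\log(1/\delta)}\big)$.
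\item \textbf{Fairness}: $\Unf_T=\cO\big((9/\alpha)^{k+3}\log|\cH|\log^2(kT)\big)$.
\end{enumerate}
\end{theorem}

\section{Learning Above the Critical Tolerance}\label{sec:upper}

\subsection{Rounding and Cutting}

We first isolate what the algorithm needs from a scheme.

\begin{definition}[Round-and-cut procedure]
A \emph{round-and-cut procedure} with margin $\gamma\in(0,1]$ consists of two maps.
\begin{enumerate}
\item $\textsc{Round}(z)$ returns a random $p\in[0,1]^k$ with $\E p=z$.
\item $\textsc{Cut}(z,p,\rho)$ returns $u\in\mathbb R^k$ with $\|u\|_1\le1$. Whenever $p$ is an output of $\textsc{Round}(z)$ and $\rho$ is a report against $p$ under a panel $d$, we require that $\langle u,z-q\rangle\ge\gamma$ for all $q\in K_F(d,0)$.
\end{enumerate}
Neither map is given $d$.
\end{definition}

\begin{lemma}\label{lem:cut}
A monotone scheme has a round-and-cut procedure at every $\alpha>\alpha^*$. Both maps are computed by linear programs whose size depends only on the scheme and $\alpha$.
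\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Let $\eta$ be the reciprocal of a positive integer, with $\alpha':=\alpha-2\eta>\alpha^*$. A \emph{grid panel} is one whose entries are multiples of $\eta$. There are finitely many, and if $d$ is one then so is $d\oplus\eta$.

\emph{The margin.} We claim that there is $\gamma>0$ such that, for all grid panels $d$ and all $z\in[0,1]^k$,
\begin{equation}\label{eq:margin}
z\notin C(d\oplus\eta)\ \implies\ \|z-q\|_\infty\ge\gamma\ \text{ for all }q\in C(d).
\end{equation}
Fix $q\in C(d)$, a convex combination of points $q^1,\dots,q^n\in K_F(d,0)$. Given $z$, define an affine map $\phi$ of the cube into itself by
\[
\phi(v)_i=\begin{cases}v_iz_i/q_i& z_i<q_i,\\ v_i&z_i=q_i,\\ 1-(1-v_i)(1-z_i)/(1-q_i)&z_i>q_i.\end{cases}
\]
Then $z=\phi(q)$ is a convex combination of $\phi(q^1),\dots,\phi(q^n)$. As $z\to q$, the map $\phi$ tends to the identity. By \eqref{eq:shift} and monotonicity, these $n$ points lie in $K_F(d\oplus\eta,0)$ once $z$ is close enough to $q$. So $C(d\oplus\eta)$ contains a neighborhood, within the cube, of every point of the compact set $C(d)$. This gives \eqref{eq:margin}.

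\emph{Rounding.} Let $S(z)$ be the intersection of $K_G(d,\alpha')$ over grid panels $d$ with $z\in C(d)$. It contains $\Safe_{\alpha'}(z)$, so $z\in\conv S(z)$. There are finitely many possibilities for $S(z)$, each a finite union of polytopes. $\textsc{Round}$ writes $z$ as a convex combination of the vertices of these polytopes, and samples a vertex $p\in S(z)$ accordingly.

\emph{Cutting.} Let $\rho$ be a report against $p$ under $d$. Define a grid panel $\hat d$ on $\rho$ by rounding $\gap_o(p)-\alpha$ up to a multiple of $\eta$. Then $\hat d\ge d$, so $K_F(d,0)\subseteq C(\hat d)$. For $o\in\rho$ we have $\hat d_o+\eta+\alpha'<\gap_o(p)$, so $p\notin K_G(\hat d\oplus\eta,\alpha')$. Since $p\in S(z)$, it follows that $z\notin C(\hat d\oplus\eta)$. By \eqref{eq:margin} and the duality of $\ell_1$ and $\ell_\infty$, some $u$ with $\|u\|_1\le1$ has $\langle u,z-q\rangle\ge\gamma$ on the polytope $C(\hat d)$. $\textsc{Cut}$ returns such a $u$.
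\end{proof}

\subsection{Reduction to FTPL}

Given past losses $L^1,\dots,L^{t-1}:\cH\to\mathbb R$, let $\mathrm{FTPL}(\omega)$ be the distribution $\pi^t$ of the minimizer of
\[
\sum_{\tau<t}L^\tau(h)+\sum_{x\in Q}\xi_xh(x),
\]
where the $\xi_x$ are independent Laplace variables of scale $\omega$. Our losses are affine in the predictions of $h$, so each sample from $\pi^t$ costs one oracle call.

Algorithm~\ref{alg:main} adds each cut to the loss as a penalty. After every $V$ rejections it restarts, doubling both the penalty and the noise. With full information we take $\ell^t=\Err^t$ and $\Gamma=\sqrt T$.

\begin{algorithm}[H]
\caption{Round-and-Cut Reduction to FTPL}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} round-and-cut procedure with margin $\gamma$, sample size $R$, scale $\Gamma\ge1$
\STATE Set $V=\lceil256s^2/\gamma^2\rceil$;
\FOR{epochs $e=0,1,\dots$, stopping after $T$ rounds in total}
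\STATE Set $\lambda_e=2^e\Gamma/\sqrt V$ and $\omega_e=2^{e+1}\Gamma$, and start $\mathrm{FTPL}(\omega_e)$ with an empty history;
\WHILE{this epoch has had fewer than $V$ rejections}
\STATE Draw $R$ classifiers from $\pi^t$, and let $z^t$ be their average prediction on $\bar x^t$;
\STATE Play $p^t=\textsc{Round}(z^t)$;
\STATE Set $u^t=\textsc{Cut}(z^t,p^t,\rho^t)$ if $p^t$ is rejected, and $u^t=0$ otherwise;
\STATE Give FTPL the loss $L^t(h)=\ell^t(h)+\lambda_e\langle u^t,h(\bar x^t)\rangle$, and move to the next round;
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

Together with Lemma~\ref{lem:cut}, the next theorem proves the first half of Theorem~\ref{thm:threshold}.

\begin{theorem}\label{thm:upper}
With $R=\lceil2\gamma^{-2}\ln(4kT/\delta)\rceil$ oracle calls per round, Algorithm~\ref{alg:main} satisfies, with probability at least $1-\delta$:
\begin{enumerate}
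\item \textbf{Accuracy}: $\Reg_T\le4s\sqrt T+\sqrt{T\ln(2/\delta)/2}$.
\item \textbf{Fairness}: $\Unf_T\le\lceil256s^2/\gamma^2\rceil\log_2(2\sqrt T)$.
\end{enumerate}
\end{theorem}

We use two lemmas. Both hold for every realized sequence of losses, and hence against adaptive adversaries. The first is proved in Appendix~\ref{app:ftpl}.

\begin{lemma}\label{lem:ftpl}
If $\max_hL^t(h)-\min_hL^t(h)\le r_t$ for all $t$, then for every $\pi\in\Delta\cH$, $\mathrm{FTPL}(\omega)$ satisfies $\sum_t[L^t(\pi^t)-L^t(\pi)]\le s\omega+\frac s\omega\sum_tr_t^2$.
\end{lemma}

\begin{lemma}\label{lem:epochs}
Suppose each $\ell^t$ is affine with values in $[0,r_t]$, where $\sum_tr_t\le\Gamma^2$ and $\sum_tr_t^2\le\Gamma^2$. Suppose also that $\|z^t-\pi^t(\bar x^t)\|_\infty\le\gamma/2$ for all $t$. Then $\Unf_T\le V\log_2(2\Gamma)$, and $\sum_t[\ell^t(\pi^t)-\ell^t(\pi)]\le4s\Gamma$ for every fair $\pi$.
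\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:epochs}]
In epoch $e$, the squared ranges of the $L^t$ sum to at most $2\Gamma^2+2\lambda_e^2V\le\omega_e^2$. By Lemma~\ref{lem:ftpl}, the regret for these losses is at most $B_e:=2s\omega_e=2^e\cdot4s\Gamma$. Fix a fair $\pi$. In each rejected round, $\langle u^t,\pi^t(\bar x^t)-\pi(\bar x^t)\rangle\ge\gamma/2$. So if the epoch has $V_e$ rejections,
\[
\sum_{t\text{ in epoch }e}[\ell^t(\pi^t)-\ell^t(\pi)]\le B_e-\lambda_eV_e\gamma/2.
\]
In a completed epoch, $\lambda_eV_e\gamma/2=2^e\Gamma\gamma\sqrt V/2\ge2B_e$, and the right side is at most $-B_e$. If $E$ epochs are completed, the sum over all rounds is therefore at most $B_E-\sum_{e<E}B_e=4s\Gamma$.

The left side is at least $-\Gamma^2$, so a completed epoch has $B_e\le\Gamma^2$, and hence $2^{e+2}\le\Gamma$. Thus $E+1\le\log_2(2\Gamma)$, and each epoch has at most $V$ rejections.
\end{proof}

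\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Hoeffding's inequality and a union bound, the condition on $z^t$ in Lemma~\ref{lem:epochs} fails with probability at most $2kT\exp(-R\gamma^2/2)\le\delta/2$. Apply the lemma with $r_t=1$. Given the past and the adversary's move, $\Err^t(p^t)\in[0,1]$ has mean $\Err^t(\pi^t)$. By the Azuma--Hoeffding inequality, $\sum_t[\Err^t(p^t)-\Err^t(\pi^t)]$ exceeds $\sqrt{T\ln(2/\delta)/2}$ with probability at most $\delta/2$.
\end{proof}

\section{Hardness Below the Critical Tolerance}\label{sec:lower}

All of our lower bounds come from the following finite object, which is defined for arbitrary schemes.

\begin{definition}[Obstruction]
An \emph{obstruction at $\alpha$} consists of a point $z\in[0,1]^k$, a finite nonempty set $D$ of panels, a cost vector $\psi\in[-1,1]^k$, and a number $\tau\in(0,1]$, such that:
\begin{enumerate}
\item[(O1)] For each $d\in D$, there is a finitely supported distribution $P_d$ on the cube with mean $z$, such that every point of the cube within $\ell_\infty$-distance $\tau$ of its support lies in $K_F(d,0)$.
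\item[(O2)] Every $p\in\bigcap_{d\in D}K_G(d,\alpha)$ satisfies $\frac1k\langle\psi,p-z\rangle\ge\tau$.
\end{enumerate}
\end{definition}

In words, someone who knows the panel can be fair at the same average cost as $z$, while anyone who must satisfy all panels in $D$ pays more.

\begin{lemma}\label{lem:obstruction}
A monotone scheme has an obstruction at every $\alpha<\alpha^*$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:obstruction}]
Take $\eta>0$ with $\alpha+\eta<\alpha^*$, and $z\notin\conv\Safe_{\alpha+\eta}(z)$. This hull is compact, so there are $\psi\in[-1,1]^k$ and $\tau\in(0,\eta/2]$ with $\frac1k\langle\psi,p-z\rangle>\tau$ on it. The compact set $\{p\in[0,1]^k:\frac1k\langle\psi,p-z\rangle\le\tau\}$ is thus covered by the open complements of the sets $K_G(d,\alpha+\eta)$ with $z\in C(d)$. Take a finite subcover, and let $D$ consist of the corresponding panels $d\oplus\eta$. The identity in \eqref{eq:shift} gives (O2). For (O1), write $z$ as an average of points of $K_F(d,0)$. By \eqref{eq:shift}, their $\tau$-neighborhoods in the cube lie in $K_F(d\oplus\eta,0)$.
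\end{proof}

The second half of Theorem~\ref{thm:threshold} therefore follows from the next theorem.

\begin{theorem}\label{thm:lower}
Any scheme that has an obstruction at $\alpha$ is intractable at $\alpha$. This holds even if the learner knows all batches in advance, and is shown the entire panel after each round.
\end{theorem}

\subsection{Halfspaces and Local Correlations}

The hypotheses that improve on a given answer to an ERM query lie in a halfspace. We show that a halfspace that is very unlikely under a product distribution remains unlikely after local correlations are introduced, with a bound independent of the dimension. The proof treats large and small coordinates separately, as in classical tail estimates for weighted sums \citep{MS90}.

\begin{lemma}\label{lem:halfspace}
Let $\epsilon\in(0,1/2]$. Let $\mu$ be a product distribution on $\{0,1\}^n$ with coordinate means $\mu_i\in\{0,1\}\cup[\epsilon,1-\epsilon]$. Let $\nu$ have the same means, and suppose the coordinates can be split into $k$ groups, each consisting of coordinates that are mutually independent under $\nu$. Then every halfspace $W=\{h\in\mathbb R^n:\langle w,h\rangle>w_0\}$ satisfies
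\[
\nu(W)\le2\mu(W)^\theta,\qquad\text{where }\theta=\epsilon^4/(64k).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:halfspace}]
Coordinates with mean $0$ or $1$ are constant under both distributions, so we discard them. Assume $\nu(W)=\exp(-L)>0$. The mean $a$ of $\nu(\cdot\mid W)$ lies in $W$, and $\KL(\nu(\cdot\mid W)\,\|\,\nu)=L$. Restricting to one group does not increase relative entropy. On a group $\nu$ is a product distribution, so the relative entropy there is at least the sum of the coordinatewise relative entropies. Summing over groups and using Pinsker's inequality,
\[
\sum_i(a_i-\mu_i)^2\le kL/2.
\]
For each $i$ with $|a_i-\mu_i|>\epsilon/2$, replace $a_i$ by $1$ if $w_i\ge0$, and by $0$ otherwise. The resulting point $a'$ is still in $W$, and $|a'_i-\mu_i|\le\frac2\epsilon|a_i-\mu_i|$ for all $i$. Let $\sigma$ be the product distribution with mean $a'$. Bounding relative entropy by $\chi^2$-divergence in each coordinate,
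\begin{equation}\label{eq:kl}
\KL(\sigma\|\mu)\le\sum_i\frac{(a'_i-\mu_i)^2}{\mu_i(1-\mu_i)}\le\frac2\epsilon\cdot\frac4{\epsilon^2}\cdot\frac{kL}2=\frac{4kL}{\epsilon^3}.
\end{equation}

Next we show that $\sigma(W)\ge\epsilon/16$. Let $Y=\langle w,h-a'\rangle$ for $h\sim\sigma$, so that $\E Y=0$, and $Y\ge0$ implies $h\in W$. We may assume $\E Y^2>0$. Each coordinate has variance $v_i=0$ or $v_i\ge\epsilon/4$, so its fourth central moment is at most $v_i\le4v_i^2/\epsilon$. Expanding the fourth power gives $\E Y^4\le\frac4\epsilon(\E Y^2)^2$. By the H\"older and Cauchy--Schwarz inequalities,
\[
\tfrac12\sqrt{\epsilon\,\E Y^2}\le\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\le\E|Y|=2\E\max\{Y,0\}\le2\sqrt{\E Y^2\cdot\Pr[Y>0]},
\]
which proves the claim.

Finally, data processing gives $\KL(\sigma\|\mu)\ge\sigma(W)\ln(1/\mu(W))-\ln2$. With \eqref{eq:kl}, this yields $\theta\ln(1/\mu(W))\le L+\ln2$, which is the statement.
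\end{proof}

\subsection{Hiding a Fair Policy from the Oracle}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $(z,D,\psi,\tau)$ be an obstruction. Choose $\epsilon\in(0,1/2]$ with every $z_i\in\{0,1\}\cup[\epsilon,1-\epsilon]$, let $\theta$ be as in Lemma~\ref{lem:halfspace}, and set
\[
\kappa=\min\Big\{\frac\theta{12},\frac\tau{6|D|}\Big\},\qquad N=\lfloor2^{s/3}\rfloor,\qquad M=\lceil s/\tau^2\rceil.
\]
Fix $T\le2^{\kappa s}$ and a learner making at most $2^{\kappa s}$ calls. Below, $o(1)$ refers to $s\to\infty$, uniformly in $T$ and the learner.

\textbf{The instance.} The domain consists of $T$ disjoint batches $\bar x^1,\dots,\bar x^T$ and a further set $Q$ of $s$ points. It has $n=kT+s$ points in all. Let $\mu$ be the product distribution on classifiers with mean $z$ on each batch and mean $1/2$ at each point of $Q$. Using fresh randomness in each step:
\begin{enumerate}
\item Let $\cH_0$ consist of the zero classifier and $N$ independent samples from $\mu$.
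\item For each $t$, draw $d^t$ uniformly from $D$, and draw independent labels with $\E\bar y^t_i=(1-\psi_i)/2$.
\item For each $t$, draw $q^t\sim P_{d^t}$.
\item Draw $M$ \emph{planted} classifiers independently from the product distribution with mean $q^t$ on each $\bar x^t$ and mean $1/2$ on $Q$. Let $\pi^*$ be their uniform mixture.
\end{enumerate}
The class $\cH$ consists of $\cH_0$ and the planted classifiers, which come last in the tie-breaking order.

With probability at least $1-(N+M+1)^22^{-s}=1-o(1)$, the set $Q$ is separating. By Hoeffding's inequality, with probability at least $1-2kT\exp(-2s)=1-o(1)$, we have $\|\pi^*(\bar x^t)-q^t\|_\infty\le\tau$ for all $t$. In that case $\pi^*$ is fair, by (O1).

Define the \emph{decoy run} to be the execution with the same random coins, labels and panels, but with oracle calls answered from $\cH_0$. In both runs, the learner is shown $(\bar y^t,d^t)$ after round $t$, and each report is the full profile.

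\textbf{The two runs coincide.} By Sauer's lemma, halfspaces cut out at most $2^{(n+1)^2}$ subsets of $\{0,1\}^n$. A subset of $\mu$-measure greater than $N^{-1/2}$ misses $\cH_0$ with probability at most $\exp(-\sqrt N)$. Since $n^2=o(\sqrt N)$, with probability $1-o(1)$,
\begin{equation}\label{eq:net}
\text{every halfspace $W$ disjoint from $\cH_0$ has }\mu(W)\le N^{-1/2}.
\end{equation}
Condition on a class $\cH_0$ satisfying \eqref{eq:net}, on all panels and labels, and on the learner's coins. This fixes every query of the decoy run. A planted classifier changes the answer to a query $w$ only if it lies in
\[
W_w=\Big\{h:\langle w,h\rangle<\min_{h'\in\cH_0}\langle w,h'\rangle\Big\},
\]
a halfspace disjoint from $\cH_0$.

Under this conditioning the $q^t$ are still independent, and each has mean $z$, \emph{whatever the panel $d^t$ is}. So the conditional law $\nu$ of a planted classifier has the same coordinate means as $\mu$. Under $\nu$, for each $i\in[k]$, the values on the $i$th members of the $T$ batches are independent. The values on $Q$ are independent of everything else, and can join the first of these $k$ groups. Lemma~\ref{lem:halfspace} gives $\nu(W_w)\le2N^{-\theta/2}$. Hence the probability that some planted classifier changes the answer to some query of the decoy run is at most $2^{\kappa s}M\cdot2N^{-\theta/2}=o(1)$. If none does, the two runs are identical, by induction on the queries.

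\textbf{The decoy run performs badly.} In the decoy run, $p^t$ is independent of $(\bar y^t,d^t)$. Also, $\pi^*(\bar x^t)$ is independent of $\bar y^t$ and has mean $z$. For fixed $p$, $\E\Err^t(p)$ equals $\frac1k\langle\psi,p\rangle$ plus a constant. Therefore
\[
\E[\Err^t(p^t)-\Err^t(\pi^*)]=\E\big[\tfrac1k\langle\psi,p^t-z\rangle\big].
\]
If every panel in $D$ accepts $p^t$, the bracket on the right is at least $\tau$, by (O2). Otherwise it is at least $-1$, and $p^t$ is rejected with conditional probability at least $1/|D|$. So in the decoy run,
\[
Z_0:=\sum_t\big[\Err^t(p^t)-\Err^t(\pi^*)+2|D|\Unf^t\big]\qquad\text{satisfies}\qquad\E Z_0\ge\tau T.
\]

\textbf{Conclusion.} Let $Z$ equal $\Reg_T+2|D|\Unf_T$ in the real run if $Q$ is separating, and $0$ otherwise. With probability $1-o(1)$, the set $Q$ is separating, $\pi^*$ is fair, and the runs coincide; then $Z\ge Z_0$. Both variables are bounded in absolute value by $3|D|T$, so $\E Z\ge\tau T/2$ for large $s$. Hence some fixed instance, in which $Q$ is separating, has $\E\Reg_T+2|D|\E\Unf_T\ge\tau T/2$ over the learner's coins. One of these two expectations is at least $\tau T/(6|D|)\ge\kappa T$.
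\end{proof}

\begin{remark}
No individual appears twice, so $d^1,\dots,d^T$ are restrictions of $m$ fixed distance functions. The lower bound thus holds for a panel whose members never change.
\end{remark}

\section{Characterizing Tractable Auditing Schemes}\label{sec:rules}

All procedures constructed in this section use $\textsc{Round}(z)=z$. Algorithm~\ref{alg:main} is then proper: it deploys a policy in $\Delta\cH$ that can be drawn before the batch is seen. For a monotone scheme, such a procedure also certifies that $\alpha^*\le\alpha$. Indeed, a rejected point cannot lie in $C(d)$, so $z\in\Safe_\alpha(z)$ for all $z$.

\subsection{Pairwise Monotone Rules Are Necessary}

\begin{proof}[Proof of Theorem~\ref{thm:characterization}]
Suppose $F$ is pairwise monotone. A report against $z$ identifies an arc $(l,r)$ and a set $S$ of auditors objecting to it, with $f_{lr}(S)=1$. Every $q\in K_F(d,0)$ satisfies some $j\in S$ on this arc, so $q_l-q_r\le d_{(j,l,r)}<z_l-z_r-\alpha$. (This is the pivot argument of \citealp{Bechavod24}.) Thus $u=(\one_l-\one_r)/2$ is a cut with margin $\alpha/2$, and Theorem~\ref{thm:upper} applies.

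Now suppose $F$ is not pairwise monotone. Then one of the following holds.
\begin{enumerate}
\item[(a)] There are profiles $A\subset B$ with $F(A)=1$ and $F(B)=0$.
\item[(b)] $F$ is monotone, and some minimal rejected profile $B$ involves distinct arcs $(l,r)$ and $(l',r')$.
\end{enumerate}
Since $B$ is acyclic, we can assign the values $\frac14+\frac i{2k}$, $0\le i<k$, to the coordinates of a vector $z$ so that $\gap_o(z)\ge\frac1{2k}$ for all $o\in B$. Let $\eta=\frac1{16k}$, and note that $6\alpha<\eta$.

\textbf{A rejected point between two accepted ones.} We construct a panel $d^\circ$ and a vector $v$ with $z\pm v\in K_F(d^\circ,0)$ and $z\notin K_F(d^\circ,0)$, such that
\begin{equation}\label{eq:generic}
|\gap_o(q)-d^\circ_o|\ge\eta\qquad\text{for all $o$ and all }q\in\{z-v,z,z+v\}.
\end{equation}

In case (a), take $v=z-\frac12\one$. Set $d^\circ_o=\frac12\gap_o(z)$ on $A$, and $d^\circ_o=\frac32\gap_o(z)$ on $B\setminus A$. The gaps at the three points are $0$, $1$ and $2$ times those of $z$, and never exceed $1-1/k$. So the three profiles are $\emptyset$, $A$ and $B$, and \eqref{eq:generic} holds.

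In case (b), take $v=2\eta(\one_{l'}-\one_{r'}-\one_l+\one_r)$, and set $d^\circ_o=\gap_o(z)-\eta$ on $B$. Every gap of $v$ is a multiple of $2\eta$, of absolute value at most $\frac1{2k}$. At each of the three points, $\gap_o-d^\circ_o$ is therefore an odd multiple of $\eta$ for $o\in B$. It is at most $-7\eta$ for their reverses, and at most $-1/2$ for all other objections. So \eqref{eq:generic} holds, and the profile of $z$ is $B$. Since $v_l-v_r\le-2\eta$ and $v_{l'}-v_{r'}\ge2\eta$, the profiles of $z\pm v$ are proper subsets of $B$, and are accepted.

\textbf{The obstruction.} Define a second panel by $d^\bullet_o=|\gap_o(z)|+\alpha$ for all $o$. Let $a$ and $b$ index the largest and smallest coordinates of $z$. We take $D=\{d^\circ,d^\bullet\}$, $\psi=\one_b-\one_a$ and $\tau=\alpha/k$.

Let $P_{d^\circ}$ be uniform on $z\pm v$, and let $P_{d^\bullet}$ be concentrated on $z$. Moving a point by $\tau$ changes its gaps by at most $\alpha$, which changes none of the relevant profiles. This gives (O1).

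For (O2), let $p$ be accepted under both panels at tolerance $\alpha$, and put $w=p-z$. Unanimity under $d^\bullet$ gives $w_a-w_i\le2\alpha$ and $w_i-w_b\le2\alpha$ for every $i$. So all $w_i$ lie in $[w_a-2\alpha,\,w_b+2\alpha]$. If $w_b-w_a\le\alpha$, every gap of $p$ is within $5\alpha$ of the same gap of $z$. Then \eqref{eq:generic} and $6\alpha<\eta$ give $A_\alpha(p,d^\circ)=A_0(z,d^\circ)$, which is rejected, a contradiction. Hence $\langle\psi,p-z\rangle=w_b-w_a>\alpha$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{remark}
Unanimity cannot be dropped. For $k\ge3$, consider the rule that rejects when the profile contains two consecutive arcs $(l,r),(r,r')$. It is not pairwise. Yet it accepts every vertex of the cube, so $\alpha^*=0$.

The order $1/k$ cannot be improved either. For $k\ge3$ and $m\ge2$, reject when some arc draws a unanimous objection, or when auditor $1$ objects to all of $(1,2),\dots,(k-1,k)$. The second event is impossible at $\alpha\ge1/(k-1)$, so the pairwise cut works there.
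\end{remark}

\subsection{Counting Complaining Auditors}

Let $J(A)$ be the set of auditors who have at least one objection in $A$. A \emph{head-count scheme} has $F(A)=f(J(A))$ and $G(A)=g(J(A))$, for monotone $f,g:2^{[m]}\to\{0,1\}$ with $f(\emptyset)=g(\emptyset)=0$ and $g([m])=1$. A report then needs just one objection from each complaining auditor. Define
\[
\beta:=\max_{S\,:\,g(S)=1}\ \min_{w\in\Delta S}\ \max_{B\subseteq S\,:\,f(B)=0}\ \sum_{j\in B}w_j.
\]
Thus $1/\beta$ is the least fractional covering number of a rejecting coalition by coalitions whose dissent the benchmark may ignore. It is a fractional relative of the Nakamura number \citep{Nakamura79}. If $f$ accepts up to $b$ complainants and $g$ rejects from $c>b$ onwards, then $\beta=b/c$.

\begin{theorem}\label{thm:heads}
A head-count scheme has $\beta-\frac{m-1}{k-1}\le\alpha^*\le\beta$. At every $\alpha>\beta$, Theorem~\ref{thm:upper} applies with $\gamma=(\alpha-\beta)/2$.
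\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:heads}]
Given a report $\rho$ against $z$, let $S=J(\rho)$. Choose one objection $o_j=(j,l_j,r_j)\in\rho$ for each $j\in S$, and let $w$ attain the minimum for $S$. Set $u=\frac12\sum_jw_j(\one_{l_j}-\one_{r_j})$. For $q\in K_F(d,0)$, the set $B=S\cap J(A_0(q,d))$ has $f(B)=0$. The difference $\gap_{o_j}(z)-\gap_{o_j}(q)$ exceeds $\alpha$ for $j\notin B$, and exceeds $\alpha-1$ for $j\in B$. So $2\langle u,z-q\rangle\ge\alpha-\beta$, which proves the upper bound.

For the lower bound, we may assume $m\le k-1$. Let $S$ attain the maximum. By the minimax theorem, there is a random $B\subseteq S$ with $f(B)=0$ and $\Pr[j\in B]\ge\beta$ for all $j\in S$. By deleting elements at random, we can make these probabilities equal to $\beta$.

Let $z=(\beta,\dots,\beta,0)$. For an injection $\iota:S\to[k-1]$, let $d^\iota$ be zero on the objections $(j,\iota(j),k)$, $j\in S$. Replace each $z_{\iota(j)}$ by the indicator of $j\in B$. The resulting random vector has mean $z$, and its set of complainants is $B$. So $z\in C(d^\iota)$ for every $\iota$.

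Consequently, any $p\in\Safe_\alpha(z)$ has fewer than $|S|$ indices $i$ with $p_i-p_k>\alpha$. The average of $p_i-p_k$ over $i<k$ is then at most $\alpha+\frac{m-1}{k-1}$. At $z$ this average is $\beta$, so $z\in\conv\Safe_\alpha(z)$ requires $\alpha\ge\beta-\frac{m-1}{k-1}$.
\end{proof}

\subsection{Counting Mistreated Pairs}

\begin{theorem}\label{thm:pairs}
Let $m=1$, and let $0\le b<c$ be integers. Let $F$ reject when $|A|>b$, and let $G$ reject when $|A|\ge c$. Then
\[
\frac bc-\frac3{\sqrt c}-\frac{3\sqrt c}k\le\alpha^*\le\frac bc.
\]
At every $\alpha>b/c$, Theorem~\ref{thm:upper} applies with $\gamma=(\alpha-b/c)/2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
For the upper bound, use the cut of the previous proof, with equal weights on $c$ reported objections. A point of $K_F(d,0)$ draws at most $b$ of them.

For the lower bound, let $n=\lfloor k/2\rfloor\ge k/3$, $a=\lceil\sqrt c\rceil$ and $v=\lfloor b/a\rfloor$. We may assume $a\le n$, since otherwise the claimed bound is negative. Take disjoint blocks $I,I'\subseteq[k]$ of size $n$, and let $z$ equal $v/a$ on $I$ and $0$ elsewhere. For $U\subseteq I$ and $U'\subseteq I'$ of size $a$, consider the panel $d$ that is zero on $U\times U'$. Replace $z$ on $U$ by the indicator of a uniformly random $v$-subset of $U$. This preserves the mean and draws $va\le b$ objections, so $z\in C(d)$.

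Since $a^2\ge c$, in any $p\in\Safe_\alpha(z)$ the $a$th largest entry in $I$ exceeds the $a$th smallest entry in $I'$ by at most $\alpha$. The same then holds at all ranks beyond $a$. So the average of $p$ on $I$ exceeds its average on $I'$ by at most $\alpha+(a-1)/n$, and $\alpha^*\ge v/a-(a-1)/n$. Finally, $v/a\ge b/a^2-1/a\ge b/c-3/\sqrt c$, and $(a-1)/n\le3\sqrt c/k$.
\end{proof}

\begin{remark}
Suppose batches are large, and the learner may be $\alpha$-unfair on a fraction $\varrho$ of pairs. It can efficiently compete with policies that are unfair on any fixed fraction below $\alpha\varrho$, which is the relaxation of \citet{RY18}. By Theorems~\ref{thm:threshold} and~\ref{thm:pairs}, it cannot do so for a fraction above $(\alpha+3\sqrt\varrho)\varrho$.
\end{remark}

\section{Partial Information}\label{sec:partial}

Suppose now that individual $i$ receives a positive decision with probability $p^t_i$, and that her label is revealed only in that case. Our lower bounds apply unchanged. On the other side, a slower regret rate is still attainable, so the boundary between polynomial and exponential cost does not move.

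\begin{theorem}\label{thm:partial}
Given a round-and-cut procedure with margin $\gamma$, a learner with one-sided label feedback, making $\cO(\gamma^{-2}\log(kT/\delta))$ oracle calls per round, obtains with probability at least $1-\delta$:
\begin{enumerate}
\item \textbf{Accuracy}: $\Reg_T=\cO(sT^{2/3}\log(2/\delta))$.
\item \textbf{Fairness}: $\Unf_T=\cO(s^2\gamma^{-2}\log(2T/\delta))$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Modify Algorithm~\ref{alg:main} as follows. In each round, with probability $\zeta=T^{-1/3}$, explore by playing $\one$. This draws no objections and reveals all labels. Set $\ell^t=\Err^t/\zeta$ in these rounds, and $\ell^t=0$ in the others. Let $n_0=2\zeta T+\ln(4/\delta)$, $\Gamma=\sqrt{n_0}/\zeta$ and $R=\lceil2\gamma^{-2}\ln(8kT/\delta)\rceil$.

By the Chernoff and Hoeffding bounds, with probability at least $1-\delta/2$ there are at most $n_0$ explorations, and every $z^t$ is within $\gamma/2$ of $\pi^t(\bar x^t)$. The proof of Lemma~\ref{lem:epochs} uses $p^t$ only in rejected rounds, so the lemma applies. It gives the fairness bound, and bounds the regret for the losses $\ell^t$ by $4s\Gamma$.

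For each $h\in\cH$, the terms $\Err^t(\pi^t)-\Err^t(h)-\ell^t(\pi^t)+\ell^t(h)$ are martingale differences, with magnitude and conditional variance at most $1/\zeta$. Put $\Lambda=s+\ln(4/\delta)$. By Freedman's inequality and a union bound, with probability at least $1-\delta/4$ their sums are at most $\cO(\sqrt{T\Lambda/\zeta}+\Lambda/\zeta)$ for all $h$, and hence for all mixtures. Lastly, $\Err^t(p^t)-\Err^t(\pi^t)$ has conditional mean at most $\zeta$. With probability at least $1-\delta/4$, its sum is at most $\zeta T+\sqrt{T\ln(4/\delta)/2}$. Adding the three bounds proves the theorem.
\end{proof}

\section{Conclusion and Future Directions}

The way a panel reaches its verdict determines whether the verdict can be learned from efficiently. Among unanimous rules, only pairwise monotone voting works at all tolerances, and for other monotone schemes $\alpha^*$ is the tolerance that must be conceded.

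Several questions remain. We do not decide the case $\alpha=\alpha^*$. The margin in Lemma~\ref{lem:cut} comes from compactness, and is explicit only for the schemes of Section~\ref{sec:rules}. Our lower bound concerns black-box access to $\cH$, and it would be interesting to match it with an explicit class that admits polynomial-time ERM. Finally, some of our hard panels violate the triangle inequality. How much does the critical tolerance drop when every auditor holds a metric?

\appendix

\section{Proofs from Section~\ref{sec:setting}}\label{app:statistical}

\begin{proof}[Proof of Theorem~\ref{thm:statistical}]
Assume $|\cH|\ge2$. Let $M=\lceil8\alpha^{-2}\ln(2kT^2)\rceil$ and $\Lambda=M\ln|\cH|$. We may assume $\Lambda\le T$, since otherwise both bounds are trivial. An \emph{expert} is an $M$-tuple of classifiers, identified with its uniform mixture.

\textbf{Approximation.} Fix the realized sequence and a fair policy $\pi$, and draw an expert by sampling $M$ times from $\pi$. By Hoeffding's inequality, with probability at least $1-1/T$ it is within $\alpha/4$ of $\pi$ on all $kT$ individuals. Its total error is nonnegative, with mean equal to the total error of $\pi$, which is at most $T$. Conditioning on this event therefore raises the mean by at most $T/(T-1)\le2$. So some expert $\hat\pi$ is within $\alpha/4$ of $\pi$ on all batches, and its total error exceeds that of $\pi$ by at most $2$.

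\textbf{The learner.} Partition the cube into $P=\lceil8/\alpha\rceil^k$ boxes of side at most $\alpha/8$. Put $\vartheta=\alpha/(8P)$ and $V=\lceil12\Lambda/\vartheta\rceil$. Epoch $e=0,1,\dots$ lasts until its $V$th rejection. It starts from uniform weights on all experts, and runs exponential weights on the losses $\Err^t$ with rate $\eta_e=2^{-e}\sqrt{\Lambda/T}\le1$.

In round $t$, let $w^t$ be the normalized weights, and place each expert in the box containing its prediction on $\bar x^t$. Call a box \emph{heavy} if its weight is at least $\vartheta$. The remaining boxes have total weight $\varepsilon\le\alpha/8$. Draw a heavy box with probability proportional to its weight, let $\bar p$ be the weighted mean prediction of its experts, and play
\[
p^t=(1-\varepsilon)\bar p+\sum_{\pi'\text{ outside the heavy boxes}}w^t(\pi')\,\pi'(\bar x^t).
\]
If $p^t$ is rejected, delete the experts in the drawn box for the rest of the epoch.

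\textbf{Analysis.} The mean of $p^t$ is the prediction of the mixture $w^t$. Also, $p^t$ is within $\alpha/4$ of every expert in the drawn box. If $\hat\pi$ is in that box, then $\|p^t-\pi(\bar x^t)\|_\infty\le\alpha/2$, and $p^t$ is accepted, by \eqref{eq:shift} and monotonicity. So $\hat\pi$ is never deleted.

By Hoeffding's lemma, each exponential update multiplies the total weight by at most $\exp(-\eta_e\Err^t(w^t)+\eta_e^2/8)$. After the update, the drawn box still holds at least a $\vartheta/3$ fraction of the weight, so a deletion multiplies the total by at most $\exp(-\vartheta/3)$. Comparing the total weight with the weight of $\hat\pi$, in an epoch with $V_e$ rejections,
\[
\sum_{t\text{ in epoch }e}[\Err^t(w^t)-\Err^t(\hat\pi)]\le\frac{\Lambda-\vartheta V_e/3}{\eta_e}+\frac{\eta_eT}8.
\]
The right side is at most $B_e:=2\Lambda/\eta_e$, and at most $-B_e$ in a completed epoch. As in Lemma~\ref{lem:epochs}, the sum over all epochs is at most $B_0=2\sqrt{\Lambda T}$. A completed epoch has $B_e\le T$, so $\Unf_T=\cO(V\log T)$, which is the fairness bound. The accuracy bound follows by applying the Azuma--Hoeffding inequality to $\sum_t[\Err^t(p^t)-\Err^t(w^t)]$.
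\end{proof}

\section{Proofs from Section~\ref{sec:upper}}\label{app:ftpl}

\begin{proof}[Proof of Lemma~\ref{lem:ftpl}]
Let $h^t(\xi)$ be the minimizer at time $t$ under noise $\xi$. It is almost surely unique, because $Q$ is separating. The be-the-leader inequality, which follows by induction on the number of rounds, gives for every $h\in\cH$
\[
\sum_t[L^t(h^{t+1}(\xi))-L^t(h)]\le\langle\xi,h-h^1(\xi)\rangle\le\|\xi\|_1.
\]
Taking expectations, $\sum_t[L^t(\pi^{t+1})-L^t(\pi)]\le s\omega$.

Now fix $h$, and define $\xi'_x=\xi_x+r_t(1-2h(x))$ for $x\in Q$. Every $h'\ne h$ differs from $h$ somewhere on $Q$, so this shift raises its objective, relative to that of $h$, by at least $r_t$. Hence if $h$ is the unique minimizer at time $t$ under $\xi$, it is the unique minimizer at time $t+1$ under $\xi'$. The shift changes the Laplace density by a factor of at most $\exp(sr_t/\omega)$. So $\pi^{t+1}$ gives every $h$ at least $\exp(-sr_t/\omega)$ times the probability that $\pi^t$ gives it, and their total variation distance is at most $sr_t/\omega$. Therefore $L^t(\pi^t)-L^t(\pi^{t+1})\le sr_t^2/\omega$. Summing over $t$ completes the proof.
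\end{proof}

\end{document}
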